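# Taking the Temperature: Monitoring and Relearning Preferences Without Naming a Choice Model

Claude

*Autonomous unpublished manuscript*

**Problem definition.** To notice a change in preferences, a retailer must decide which assortments to test. If it assumes only that future customers maximize utility, existing guarantees call for exponentially many tests, and relearning after an alarm is just as expensive. We ask how much of this cost is real. ***Methodology and results.*** We attach an *effective dimension* to every random-utility model. We show that a single strategy learns any such model, on all assortments, from a number of customers polynomial in this dimension and the number of products. The strategy also certifies its answer against every other random-utility model. We then prove that the dimension is quasi-polynomial for the logit, nested logit, cross-nested logit and Markov chain models, and for their polynomial-size mixtures, whatever the parameters. Hedging such a market against an *arbitrary* abrupt change therefore costs regret of order $\sqrt T$ with a quasi-polynomial coefficient. A quasi-polynomial coefficient is unavoidable, even for logit. ***Managerial implications.*** A risk profile need not specify the form of future demand. The cost of monitoring is controlled by today's market, and the complexity of tomorrow's is paid for only after it arrives.

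## 1 Introduction

Sales data describe only the assortments that were offered. A retailer that keeps its best assortment on display can therefore miss a shift that has made another one better. The usual remedy is to offer test assortments from time to time.

Clemente, Prokopyev, and Sauré (hereafter CPS) develop this remedy for general random-utility preferences. With a family $\mathcal E$ of test assortments, their monitoring strategy has regret of order $|\mathcal E|\sqrt T\log T$, plus the regret of a subroutine that relearns preferences. If preferences before and after the change belong to one identifiable parametric family, $\mathcal E$ can be small. Otherwise, with $N$ products and display capacity $K$, they fall back on order $\binom NK$ tests.

This leaves an awkward choice. A disruption that moves the parameters of a choice model can also invalidate the model, yet protection against that event appears unaffordable.

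**Objective.** We determine how many assortments and customers suffice to detect, and then relearn, a change that is restricted only by utility maximization.

**Model.** Customers arrive one at a time and see at most $K$ products. Only their purchases are observed. Preferences follow a random-utility model (RUM) that may change over a horizon of $T$ customers.

| Preferences $F$ | Order of the bound on $\log\Gamma(F)$ |
|---|---|
| Ranking-based | $\Lambda$ |
| Logit, nested logit, cross-nested logit, and their mixtures | $\Lambda^2$ |
| Logit or probit with $q$ arbitrarily distributed random coefficients | $\Lambda^2+q\Lambda$ |
| Markov chain, and mixtures of Markov chains | $\Lambda^3$ |

Table 1: Order $\Gamma(F)$ customers suffice to learn $F$ within $\kappa$ on all assortments, or to detect any change from $F$ larger than $\kappa$. Here $\Lambda=\log(Nm/\kappa)$, where $m$ bounds the number of rankings, nests and mixture components.

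**Contributions.** First, we give a learning strategy that is correct for every RUM and takes no structural input (Theorem 2). Its cost $\Gamma(F)$ is polynomial in $N$, $1/\kappa$ and the effective dimension of the model $F$ it happens to face. It also produces test assortments on which every significant departure from $F$ must show.

Second, we bound the effective dimension of any model built recursively from mixtures and independent components (Theorem 3). This yields Table 1, with no identifiability, separation or mixing-time condition. In particular, a mixture of polynomially many logit models can be learned on all assortments, to inverse-polynomial accuracy, from $N^{O(\log N)}$ purchases. To our knowledge, the best earlier guarantee for this class was the one for general RUMs, which is exponential in $\sqrt N$.

Third, for an abrupt change from $F$ to any RUM $G$ with a positive optimality gap, we obtain regret
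$$O\big(\sqrt{\Gamma(F)\,T}+\Gamma(G)\log T\big)$$
(Theorem 4). For the models of Table 1, this replaces the exponential coefficient of CPS by a quasi-polynomial one and removes the factor $\log T$ from their leading term. Theorem 1 supplies a logit market whose minimax regret is $N^{\Theta(\log N)}\sqrt T$, so the second row of Table 1 has the right order.

These guarantees count customers, not computation. We also do not prove that every RUM has quasi-polynomial dimension.

**Managerial insights.** Utility maximization ties assortments together. If today's market is structured, a large change cannot hide in a few of them, however unstructured that change may be. Model-free protection still costs more than parametric protection, because changes can hide in interactions among about $\log(1/\kappa)$ products.

**Organization.** Section 2 discusses earlier work and Section 3 states the problem. Section 4 introduces the effective dimension, the lower bounds and the learning strategy. Section 5 bounds the dimension, Section 6 derives regret guarantees, and Section 7 concludes. Proofs are in the Electronic Companion.

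## 2 Literature review

**Learning choice models.** Low-regret assortment policies are known for the multinomial logit (MNL) model (Sauré and Zeevi 2013; Agrawal et al. 2019) and for the Markov chain model of Blanchet et al. (2016) (Li et al. 2025). An MNL model can be learned on all assortments from nearly linearly many purchases (Chierichetti et al. 2026). For mixtures, Chierichetti et al. (2018) and Tang (2020) treat two logit components. Susan et al. (2022) recover frequent types in ranking-based models.

The closest general result is that of Chierichetti et al. (2024). They show that assortments of size $\Theta(\sqrt N)$ determine any RUM to constant accuracy, which leads to exponentially many queries. Our bound adapts to the model at hand.

**Doubting the model.** Farias et al. (2013) reason over all RUMs consistent with the data. We choose experiments that make this set small. Seshadri and Ugander (2019) prove lower bounds for testing the logit axiom against unrestricted alternatives, whereas our alternatives are RUMs. The work of Indyk (2001) on min-wise independence is an early local-to-global result for uniform rankings. Our requirement of correctness outside the assumed class is in the spirit of testable learning (Rubinfeld and Vasilyan 2023).

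**Changing environments.** Our setting is that of CPS, who build on Besbes and Zeevi (2011) and on the restarts of Besbes et al. (2015). Foussoul et al. (2023) study time-varying MNL demand. Sampling more intensively after suspicious observations is a familiar device in change detection (Banerjee and Veeravalli 2013).

**Origins of the techniques.** Several ingredients are borrowed.

- Enlarging a table by the prefixes of a counterexample comes from automata learning (Angluin 1987; Beimel et al. 2000). We have no source of counterexamples and use disagreement among consistent RUMs instead.
- Squaring mean-square approximations of prefixes to obtain a certificate goes back to Bazzi (2009) and Razborov (2009).
- Lemma 2 is a standard log-determinant argument (see Vakili et al. 2021).
- Our lower bound combines a hidden parity (cf. Feldman 2012) with the block argument of Besbes and Zeevi (2011).

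Approximations of conjunctions are known under product distributions (Blais et al. 2010), symmetric distributions (Feldman and Kothari 2015) and certain Bayesian networks (Heidari and Khardon 2025). Theorem 3 provides one under recursions of sum-product type (Poon and Domingos 2011), with arbitrary probabilities.

## 3 Problem formulation

**Model primitives.** Let $\mathcal N=[N]$, with $N\ge2$, be the products, and let $\mathcal N_0=\mathcal N\cup\{0\}$ include the no-purchase option. Product $i$ has profit $w_i\in(0,1]$. The feasible assortments are $\mathcal S=\{S\subseteq\mathcal N:|S|\le K\}$, where $1\le K\le N$.

A RUM is any law $F$ of a utility vector $U=(U_j)_{j\in\mathcal N_0}$ that almost surely has no ties. A customer offered $S$ takes the best option in $S\cup\{0\}$. We write $p_i(S,F)$ for the probability that this option is $i$, and $r(S,F)=\sum_{i\in S}w_ip_i(S,F)$ for the expected profit. Logarithms are natural, and $c,C$ denote positive universal constants.

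**Size of a change.** Define
$$\rho(F,G)=\max_{S\in\mathcal S}\sum_{i\in S}|p_i(S,F)-p_i(S,G)|.$$
An assortment that is optimal for $F$ loses at most $2\rho(F,G)$ per customer under $G$. A RUM is *$\gamma$-separated* if one assortment earns at least $\gamma$ more than every other.

**Sentinels.** A family $\mathcal E\subseteq\mathcal S$ is an *$(\eta,\kappa)$-sentinel family* for $F$ if, for every RUM $G$,
$$|p_i(E,G)-p_i(E,F)|\le\eta\ \text{ for all } i\in E\in\mathcal E\quad\Longrightarrow\quad\rho(F,G)\le\kappa .$$

**Planning under evolving preferences.** Customer $t$ draws utilities independently from $F^t$, where the sequence $(F^t)$ is fixed in advance. A policy selects $S^t$ from past observations. Its regret is
$$\sum_{t\le T}\Big(\max_{S\in\mathcal S}r(S,F^t)-\mathbb E\,r(S^t,F^t)\Big).$$
In an *abrupt change*, $F^t=F$ for $t<\tau$ and $F^t=G$ for $t\ge\tau$, with $\tau\in[T+1]$. As in CPS, the retailer knows $F$ but not $G$ or $\tau$. Let $\mathcal R^*(F,\gamma,T)$ be the minimax regret over all $\tau$ and all $\gamma$-separated RUMs $G$.

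## 4 Certifying preferences with few assortments

### 4.1 The effective dimension of a market

For $i\in\mathcal N$ and $R\subseteq\mathcal N$, define the purchase indicator
$$x_{i,R}=\mathbf 1\{U_i\ge U_j\text{ for all }j\in R\cup\{0\}\}.$$
Utility maximization gives two identities:
$$x_{i,R}\,x_{i,R'}=x_{i,R\cup R'},\qquad \mathbb E_F[x_{i,R}]=p_i(R\cup\{i\},F).\tag{1}$$
Thus the correlation between one customer's responses to two assortments can be measured by offering their union, although no customer is seen twice.

**Definition.** For $\varepsilon\in(0,1/2]$, the *effective dimension* $d_F(\varepsilon)$ is the least integer $d\ge1$ with the following property. For each product $i$, some subspace of $L^2(F)$ of dimension at most $d$ lies within distance $\varepsilon$ of every $x_{i,R}$, $R\in\mathcal S$.

Always $d_F(\varepsilon)\le|\mathcal S|$, and a population with $m$ rankings has $d_F(\varepsilon)\le m$. We write $\|\cdot\|_F$ for the norm of $L^2(F)$.

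### 4.2 Fundamental limits

Low-dimensional approximation is necessary for monitoring, at least in $L^1$.

**Proposition 1.** *If $\mathcal E$ is a $(0,\kappa)$-sentinel family for $F$, then a space of dimension at most $K|\mathcal E|+1$ lies within $L^1(F)$-distance $\kappa$ of every $x_{i,S}$ with $i\in S\in\mathcal S$.*

Next, polynomial guarantees are impossible even in a logit market.

**Theorem 1.** *Let $1\le k<K<N$, $\gamma=2^{-k}/(96(k+2))$ and $Q=((N-1)/K)^k$. There are profits and a $\gamma$-separated MNL model $F$ such that, for all $T$,*
$$\mathcal R^*(F,\gamma,T)\ge\frac\gamma4\min\{T,\sqrt{QT}\}.$$
*The bound holds even if $dG/dF\le2$. Moreover, every $(0,\gamma)$-sentinel family for $F$ has at least $Q$ members.*

The hard change alters the joint appeal of $k$ products and is invisible unless all $k$ are displayed together.

### 4.3 A strategy that certifies its own answer

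Fix an accuracy $\kappa\in(0,1)$ and set
$$\varepsilon=\frac{\kappa}{30K^2},\qquad b(F)=5NK^2\,d_F(\varepsilon)\log\frac1\varepsilon,\qquad\Gamma(F)=\Big(\frac{b(F)}{\varepsilon}\Big)^8.\tag{2}$$
We have not optimized this polynomial. The strategy maintains a family $\mathcal B$ of product sets, called *blocks*, and tests the assortments
$$\mathcal E(\mathcal B)=\{B\cup B'\cup\{i,j\}:B,B'\in\mathcal B,\ i,j\in\mathcal N\}\cap\mathcal S,$$
where $i=j$ is allowed. An *initial segment* of a set consists of its first few products in index order.

> **Algorithm 1** Self-certifying learning
>
> **Input:** accuracy $\kappa$ and error probability $\delta\in(0,1)$. **Initialize:** $\mathcal B=\{\emptyset\}$.
>
> In rounds $u=1,2,\dots$:
>
> 1. Set $\mathcal E=\mathcal E(\mathcal B)$ and $\eta=\varepsilon^2/|\mathcal B|$. Offer each $E\in\mathcal E$ to $\lceil2\eta^{-2}\log(4u^2K|\mathcal E|/\delta)\rceil$ new customers.
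> 2. Let $\mathcal V$ be the set of RUMs whose probabilities $p_i(E,\cdot)$, $i\in E\in\mathcal E$, are all within $\eta$ of this round's frequencies.
> 3. Look for $i\in S\in\mathcal S$ such that two members of $\mathcal V$ differ on $p_i(S,\cdot)$ by more than $\kappa/K$. If there is none, return $\mathcal E$, $\eta$ and any $\hat F\in\mathcal V$ (any RUM if $\mathcal V$ is empty).
> 4. Otherwise, partition $S\setminus\{i\}$ into $R,R',J$ with $|R|=|R'|$ and $|J|\le1$. Add all initial segments of $R$ and of $R'$ to $\mathcal B$.

**Theorem 2.** *Let $F$ be any RUM.*

*(i) Suppose that each customer's purchase probabilities are within $\varepsilon^2/(2b(F))$ of those of $F$, as when all customers follow $F$. With probability at least $1-\delta$, Algorithm 1 stops after at most $C\,\Gamma(F)\log(2/\delta)$ customers and $\rho(\hat F,F)\le\kappa$.*

*(ii) If it is run with the exact probabilities of $F$ in place of frequencies, it returns an $(\eta,\kappa)$-sentinel family for $F$ with $|\mathcal E|\le N^2b(F)^2$ and $\eta\ge\varepsilon^2/b(F)$.*

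The algorithm respects the capacity $K$ and is told nothing about $d_F$. It works because a small dimension forces approximate linear relations among purchase indicators. By (1), the mean *squared* error of such a relation is a combination of purchase probabilities. Any RUM that matches those probabilities must obey the same relation, and chaining the relations determines its behavior on assortments that were never offered.

## 5 How choice models shape the effective dimension

### 5.1 Mixtures of independent components

The indicator $x_{i,R}$ records whether the random set of options preferred to $i$ avoids $R\cup\{0\}$. We therefore study avoidance events of random sets.

A *recursion* is a finite acyclic collection of nodes, each of which outputs a random subset of a finite ground set.

- A terminal node outputs a fixed set.
- Any other node draws one of its *branches* with given probabilities. The branch calls a list of nodes, possibly with repetitions. These calls are run independently, and the node outputs the union of their outputs.

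The recursion has *width* $s\ge2$ if each node has at most $s$ branches and each branch makes at most $s$ calls. It has *depth* $D\ge1$ if each chain of calls contains at most $D$ non-terminal nodes.

**Theorem 3.** *Let $A$ be the output of a node in a recursion of width $s$ and depth $D$, and let $\varepsilon\in(0,1)$. There is a space of functions of $A$, of dimension at most*
$$(es^2)^{5D\log(1/\varepsilon)},$$
*that lies within $L^2$-distance $\varepsilon$ of $\mathbf 1\{A\cap R=\emptyset\}$ for every set $R$.*

A run can make exponentially many random draws in $D$, yet the exponent is linear in $D$. Roughly, if many independent components each have a substantial chance of meeting $R$, then avoidance is too rare to matter. The proof turns this into an inequality that survives both products and mixtures.

### 5.2 The standard models

In a *nest model*, $U_j=\max_{n\le m}(\zeta_n+\xi_{jn})$. All $\zeta_n$ and $\xi_{jn}$ are independent, and each $\xi_{jn}$ is atomless or identically $-\infty$. Taking $m=1$ and $\zeta_1=0$ gives independent utilities, including MNL.

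Nested and cross-nested logit are also nest models (cf. Cardell 1997). Let $\xi_{jn}$ be Gumbel with location $\log a_{jn}$ and scale $\lambda_n\in(0,1]$. Let $\zeta_n=\lambda_n\log\Sigma_n$, where $\mathbb Ee^{-t\Sigma_n}=e^{-t^{\lambda_n}}$. Then $U$ has the cross-nested distribution function
$$\exp\Big\{-\sum_n\Big(\sum_j(a_{jn}e^{-u_j})^{1/\lambda_n}\Big)^{\lambda_n}\Big\}.$$

In a *random-coefficient model*, $U_j=\langle z,a_j\rangle+\xi_j$. The taste vector $z\in\mathbb R^q$ has an arbitrary law. The $\xi_j$ are atomless and independent of each other and of $z$.

In a *Markov chain model*, the customer ranks options in the order in which a Markov chain on $\mathcal N_0$ first visits them. The chain is absorbed at $0$ almost surely, and unvisited products come last.

**Corollary 1.** *Let $\varepsilon\in(0,1/2]$.*

*(i) Every nest model has $\log d_F(\varepsilon)\le C\log(Nm/\varepsilon)\log(m/\varepsilon)$.*

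*(ii) Every random-coefficient model has $\log d_F(\varepsilon)\le C\log(N/\varepsilon)\,(q+\log(1/\varepsilon))$.*

*(iii) Every Markov chain model has $\log d_F(\varepsilon)\le C\log N\,\log(N/\varepsilon)\log(1/\varepsilon)$.*

*(iv) If $F$ is a mixture of $F_1,\dots,F_m$, then $d_F(\varepsilon)\le\sum_ld_{F_l}(\varepsilon)$. If $dG/dF\le a$, then $d_G(\varepsilon)\le d_F(\varepsilon/\sqrt a)$.*

Substituting into (2) gives Table 1. Part (iv) also covers mixtures across families, and any bounded reweighting of the customer population.

## 6 Robust planning without a choice model

### 6.1 Abrupt changes and active monitoring

Before the season, the retailer computes $(\mathcal E,\eta)$ from $F$ as in Theorem 2(ii). An *audit* offers each $E\in\mathcal E$ to $\lceil2\eta^{-2}\log(16K|\mathcal E|)\rceil$ customers. It *fails* if some product's frequency differs from $p_i(E,F)$ by more than $\eta/2$, and *passes* otherwise. Let $n$ be the number of customers in one audit.

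> **Algorithm 2** Model-free active monitoring
>
> **Initialize:** $L=\lceil\sqrt{T/n}\rceil$ and $\Delta=\lceil T/L\rceil$. Alternate between two cycles:
>
> - *Steady cycle.* Offer an optimal assortment for $F$ to $\Delta$ customers.
> - *Sentinel cycle.* Run audits until passes outnumber failures within this cycle.
>
> As soon as $4L$ audits have been completed in total, raise the alarm. Run Algorithm 1 with $\delta=1/T$, and then offer an optimal assortment for $\hat F$ until time $T$.

**Theorem 4.** *Let $\gamma\in(0,1)$, $\kappa=\gamma/3$ and $T\ge2$. For every RUM $F$, every $\gamma$-separated RUM $G$ and every $\tau$, the regret of Algorithm 2 is at most*
$$C\big(\sqrt{\Gamma(F)\,T}+\Gamma(G)\log T\big).$$
*If $G$ is not $\gamma$-separated, the same bound holds with $\gamma T$ added.*

The leading term does not depend on $G$. If both $F$ and $G$ appear in Table 1, both coefficients are bounded as there. The two models may come from different families, and the retailer need not know the family of $G$.

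To see that the bound is sharp, take $K=\lfloor\sqrt N\rfloor$ and $k=\lceil\log_2N\rceil$ in Theorem 1, with $N$ large. Then $\gamma=N^{-1-o(1)}$. Theorems 1 and 4 and Corollary 1(i) give, for all sufficiently large $T$,
$$N^{c\log N}\sqrt T\ \le\ \mathcal R^*(F,\gamma,T)\ \le\ N^{C\log N}\sqrt T .$$

### 6.2 General dynamics and pre-planned restarts

Now suppose that the initial preferences are unknown and that they may change in every period. Let $\mathcal K^t(S)$ be the Kullback–Leibler divergence between the choice distributions of customers $t$ and $t-1$ under $S$. Following CPS, call $\sum_{t=2}^T\max_{S\in\mathcal S}\mathcal K^t(S)$ the *magnitude*.

**Proposition 2.** *Let $T\ge2$, and suppose that the magnitude is at most $M\in(0,T]$. In each epoch of $\lceil(T/M)^{1/3}\rceil$ customers, run Algorithm 1 afresh with $\delta=1/T$ and then offer an optimal assortment for its output. The regret is at most*
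$$3\kappa T+C\max_{t\le T}\Gamma(F^t)\,\big(1+T^{2/3}M^{1/3}\big)\log T.$$

Thus the market may wander across the families of Table 1. The loss per customer is of order $\kappa$ once $T/(1+M)$ exceeds a quasi-polynomial threshold, up to logarithms of $T$.

## 7 Concluding remarks

For the standard choice models, protection against all utility-maximizing behavior has a quasi-polynomial price. The effective dimension of current preferences bounds the cost of monitoring, and that of the new preferences bounds the cost of relearning.

Two questions remain. The first is computational. Algorithm 1 searches over assortments and solves linear programs over rankings, and even optimizing a known ranking-based model is hard (Aouad et al. 2018). The second is whether $d_F(\varepsilon)$ is quasi-polynomial for every RUM. By Theorem 2, a positive answer would extend all our guarantees with no change to the strategies.

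## References

Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. (2019). "MNL-bandit: A dynamic learning approach to assortment selection". *Operations Research* 67.

Angluin, D. (1987). "Learning regular sets from queries and counterexamples". *Information and Computation* 75.

Aouad, A., Farias, V., Levi, R., and Segev, D. (2018). "The approximability of assortment optimization under ranking preferences". *Operations Research* 66.

Banerjee, T. and Veeravalli, V. V. (2013). "Data-efficient quickest change detection in minimax settings". *IEEE Transactions on Information Theory* 59.

Bazzi, L. (2009). "Polylogarithmic independence can fool DNF formulas". *SIAM Journal on Computing* 38.

Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., and Varricchio, S. (2000). "Learning functions represented as multiplicity automata". *Journal of the ACM* 47.

Besbes, O., Gur, Y., and Zeevi, A. (2015). "Non-stationary stochastic optimization". *Operations Research* 63.

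Besbes, O. and Zeevi, A. (2011). "On the minimax complexity of pricing in a changing environment". *Operations Research* 59.

Blais, E., O'Donnell, R., and Wimmer, K. (2010). "Polynomial regression under arbitrary product distributions". *Machine Learning* 80.

Blanchet, J., Gallego, G., and Goyal, V. (2016). "A Markov chain approximation to choice modeling". *Operations Research* 64.

Cardell, N. S. (1997). "Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity". *Econometric Theory* 13.

Chierichetti, F., Kumar, R., and Tomkins, A. (2018). "Learning a mixture of two multinomial logits". *ICML*.

Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., and Tomkins, A. (2024). "Tight bounds for learning RUMs from small slates". *NeurIPS*.

Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. (2026). "Learning multinomial logits in $O(n\log n)$ time". arXiv:2601.04423.

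Clemente, E. C., Prokopyev, O. A., and Sauré, D. "Saving Kermit: Dynamic assortment planning in a boiling market". Working paper.

Farias, V. F., Jagabathula, S., and Shah, D. (2013). "A nonparametric approach to modeling choice with limited data". *Management Science* 59.

Feldman, V. (2012). "A complete characterization of statistical query learning with applications to evolvability". *Journal of Computer and System Sciences* 78.

Feldman, V. and Kothari, P. (2015). "Agnostic learning of disjunctions on symmetric distributions". *Journal of Machine Learning Research* 16.

Foussoul, A., Goyal, V., and Gupta, V. (2023). "MNL-bandit in non-stationary environments". arXiv:2303.02504.

Heidari, M. and Khardon, R. (2025). "Learning DNF through generalized Fourier representations". arXiv:2506.01075.

Indyk, P. (2001). "A small approximately min-wise independent family of hash functions". *Journal of Algorithms* 38.

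Li, S., Luo, Q., Huang, Z., and Shi, C. (2025). "Online learning for constrained assortment optimization under Markov chain choice model". *Operations Research* 73.

Poon, H. and Domingos, P. (2011). "Sum-product networks: A new deep architecture". *UAI*.

Razborov, A. (2009). "A simple proof of Bazzi's theorem". *ACM Transactions on Computation Theory* 1.

Rubinfeld, R. and Vasilyan, A. (2023). "Testing distributional assumptions of learning algorithms". *STOC*.

Sauré, D. and Zeevi, A. (2013). "Optimal dynamic assortment planning with demand learning". *Manufacturing & Service Operations Management* 15.

Seshadri, A. and Ugander, J. (2019). "Fundamental limits of testing the independence of irrelevant alternatives in discrete choice". *EC*.

Susan, F., Golrezaei, N., Emamjomeh-Zadeh, E., and Kempe, D. (2022). "Active learning for non-parametric choice models". arXiv:2208.03346.

Tang, W. (2020). "Learning an arbitrary mixture of two multinomial logits". arXiv:2007.00204.

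Vakili, S., Khezeli, K., and Picheny, V. (2021). "On information gain and regret bounds in Gaussian process bandits". *AISTATS*.

# Electronic Companion: technical proofs

## E.C.1 Proofs for Section 4

**Proof of Proposition 1.** Let $W$ be spanned by the constant $1$ and the $x_{j,E}$ with $j\in E\in\mathcal E$. Suppose that some $x_{i,S}$ is farther than $\kappa$ from $W$ in $L^1(F)$. By Hahn–Banach, there is a function $h$ with $|h|\le1$ that is orthogonal to $W$ and satisfies $\mathbb E_F[hx_{i,S}]>\kappa$. Then $dG=(1+h)\,dF$ is a RUM that agrees with $F$ on $\mathcal E$ and has $\rho(F,G)>\kappa$, a contradiction. ∎

**Proof of Theorem 1.** Put $\beta=3\gamma$. Product 1 has profit $1$. The other products, called challengers, have profit $\omega=\frac12-\beta\ge\frac14$. Under $F$, all utilities are independent and uniform on $[0,1]$, which gives the MNL model with equal attractions.

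**Step 1 (Before the change).** An assortment with $a$ challengers earns $\frac12-\beta\frac a{a+2}$ if it contains product 1, and $\omega\frac a{a+1}$ otherwise. Hence $\{1\}$ is optimal and $F$ is $\gamma$-separated.

**Step 2 (After the change).** Let $\phi=1$ on $[0,\frac12)$ and $\phi=-1$ on $[\frac12,1]$, and put $\Phi(u)=\int_0^u\phi=\min\{u,1-u\}$. For a set $I$ of $k$ challengers, let $G_I$ have density
$$1-\mathbf 1\{u_0>u_1\}\prod_{j\in I}\phi(u_j)\ \in[0,2].$$
If $I\not\subseteq S$, integrating out some $u_j$ with $j\in I\setminus S$ shows that $G_I$ and $F$ agree on $S$.

Suppose that $S$ contains $I$ and $a$ further challengers. The probability of buying product 1 is unchanged, because that purchase requires $u_1>u_0$. The no-purchase probability falls by
$$g_a=\int_0^1u^{1+a}\Phi(u)^k\,du,$$
so profit rises by $\omega g_a$. The $g_a$ decrease in $a$, and
$$g_0-g_1=\int_0^1u(1-u)\Phi(u)^k\,du\ge\frac12\int_0^1\Phi(u)^{k+1}du=\frac{2^{-k}}{4(k+2)}=8\beta .$$

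Under $G_I$, the assortment $I\cup\{1\}$ earns at least $\frac12-\beta+\omega g_0$. The assortment $I$ earns at least $\omega/(k+1)\ge\beta$ less than $I\cup\{1\}$. Every other assortment earns at most $\frac12+\omega g_1$, which is at least $8\omega\beta-\beta\ge\beta$ less. So $G_I$ is $\beta$-separated, with optimum $I\cup\{1\}$.

A fixed assortment contains at most a fraction $\binom Kk/\binom{N-1}k\le1/Q$ of the sets $I$. Since $\rho(F,G_I)\ge g_0>\gamma$, a $(0,\gamma)$-sentinel family must contain a superset of every $I$. It therefore has at least $Q$ members.

**Step 3 (Regret).** Let $\ell=\min\{T,\sqrt{QT}\}$. The horizon contains at least $T/(2\ell)$ disjoint intervals of length $\lfloor\ell\rfloor\ge\ell/2$. Fix a policy and run it with no change.

If in every interval it offers an assortment other than $\{1\}$ at least $Q/2$ times in expectation, its regret is at least $\gamma QT/(4\ell)\ge\gamma\ell/4$.

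Otherwise, choose an interval where this fails. By averaging, there is an $I$ such that, with probability at least $1/2$, no superset of $I$ is offered in the interval. Now let preferences change to $G_I$ at the start of the interval. This event keeps its probability, because observations have the same law until a superset of $I$ is offered. The regret is then at least $\beta\lfloor\ell\rfloor/2\ge\gamma\ell/4$. ∎

Theorem 2 rests on two lemmas. Fix $F$, and let $\varepsilon$ be as in (2). Say that $\mathcal B$ *spans* $(i,R)$ if there are coefficients $c_B$, indexed by the blocks with $|B|=|R|$, such that
$$\|c\|_2\le1\qquad\text{and}\qquad\Big\|x_{i,R}-\sum_Bc_Bx_{i,B}\Big\|_F\le2\varepsilon .$$

**Lemma 1.** *Let $\emptyset\in\mathcal B$ and $\eta=\varepsilon^2/|\mathcal B|$. Let $i\in S\in\mathcal S$, and partition $S\setminus\{i\}$ into $R,R',J$ as in Algorithm 1. Suppose that $\mathcal B$ spans $(i,P)$ for every nonempty initial segment $P$ of $R$ or $R'$. If the purchase probabilities of a RUM $G$ on $\mathcal E(\mathcal B)$ are within $2\eta$ of those of $F$, then*
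$$|p_i(S,G)-p_i(S,F)|\le15K\varepsilon .$$

**Proof.** We drop the subscript $i$ from $x$. Call $f=\sum_Pa_Px_P$ *visible with weight* $\sum_P|a_P|$ if every $P\cup\{i\}$ in the sum belongs to $\mathcal E(\mathcal B)$. By (1), such an $f$ satisfies
$$|\mathbb E_Gf-\mathbb E_Ff|\le2\eta\sum_P|a_P|.\tag{3}$$

**Step 1 (Relations under $F$).** Let $h=|R|\le(K-1)/2$. Write the initial segments of $R$ as $R_0=\emptyset$ and $R_k=R_{k-1}\cup\{j_k\}$ for $1\le k\le h$. Let $y_0=x_\emptyset$, and let $y_k$ be the combination that spans $(i,R_k)$. The coefficients of each $y_k$ have $\ell_1$-norm at most $\sqrt{|\mathcal B|}$.

Define $e_k=y_k-x_{\{j_k\}}y_{k-1}$. By (1), the following identity holds pointwise:
$$y_k-x_{R_k}=e_k+x_{\{j_k\}}(y_{k-1}-x_{R_{k-1}}).\tag{4}$$
Hence $\|e_k\|_F\le4\varepsilon$.

**Step 2 (Transfer to $G$).** Each set appearing in $e_k$ has at most $k$ elements and is either a block or a block together with $j_k$. Since $2k+1\le K$, the square $e_k^2$ is visible, with weight at most $4|\mathcal B|$. By (3),
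$$\|e_k\|_G^2\le16\varepsilon^2+8\varepsilon^2\le(5\varepsilon)^2 .$$
Multiplying by an indicator does not increase a norm. Iterating (4) therefore shows that $y=y_h$ is within $5h\varepsilon\le1$ of $x_R$, in both $L^2(F)$ and $L^2(G)$. Construct $y'$ for $R'$ in the same way.

**Step 3 (Joining the halves).** Under either model, $p_i(S,\cdot)=\mathbb E[x_Jx_Rx_{R'}]$. By Cauchy–Schwarz, this differs from $\mathbb E[x_Jyy']$ by at most $10h\varepsilon+(5h\varepsilon)^2\le15h\varepsilon$.

Since $2h+|J|+1=|S|\le K$, the function $x_Jyy'$ is visible, with weight at most $|\mathcal B|$. Applying (3) once more,
$$|p_i(S,G)-p_i(S,F)|\le30h\varepsilon+2\varepsilon^2\le15K\varepsilon.\qquad∎$$

**Lemma 2.** *Let $v_1,\dots,v_m$ be vectors of norm at most $1$ in a Hilbert space, each within $\varepsilon\le1/2$ of a fixed subspace of dimension at most $d$. Suppose that for no $k$ is there a $c$ with $\|c\|_2\le1$ and $\|v_k-\sum_{l<k}c_lv_l\|\le2\varepsilon$. Then $m\le10d\log(1/\varepsilon)$.*

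**Proof.** Let $\lambda=4\varepsilon^2$ and let $H$ be the Gram matrix of the $v_k$. With $\mathbf e_k$ the standard basis of $\mathbb R^m$, the vectors $(v_k,\sqrt\lambda\,\mathbf e_k)$ have Gram matrix $H+\lambda I$. The squared distance from the $k$-th of them to the span of its predecessors is
$$\lambda+\min_c\Big\{\Big\|v_k-\sum_{l<k}c_lv_l\Big\|^2+\lambda\|c\|_2^2\Big\}\ge2\lambda .$$
Thus $\det(I+H/\lambda)\ge2^m$.

The eigenvalues of $H$ sum to at most $m$. By the Eckart–Young theorem, those after the $d$ largest sum to at most $m\varepsilon^2$. Using concavity for the $d$ largest and $\log(1+t)\le t$ for the rest,
$$m\log2\le d\log\Big(1+\frac m{d\lambda}\Big)+\frac m4 .$$
Put $y=m/d$. Since $\lambda\le1$ and $\log(1+y)\le y/5+\log4$, we have $\log(1+y/\lambda)\le y/5+2\log(1/\varepsilon)$. The claim follows because $\log2-\frac14-\frac15>\frac15$. ∎

**Proof of Theorem 2.** Write $d=d_F(\varepsilon)$ and $b=b(F)$. Call a round *accurate* if $F\in\mathcal V$.

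**Step 1 (Progress).** Consider an accurate round that does not stop. Every member of $\mathcal V$ is within $2\eta$ of $F$ on $\mathcal E$, and two members differ on $p_i(S,\cdot)$ by more than $\kappa/K=30K\varepsilon$. By Lemma 1, the round adds a nonempty initial segment $P$ such that $(i,P)$ was not spanned at its start. Charge the round to the pair $(i,|P|)$.

The indicators $x_{i,P}$ from the rounds charged to one pair satisfy the hypothesis of Lemma 2, because the earlier sets $P$ are already blocks of the same size. There are at most $N(K-1)/2$ pairs. Hence at most $5N(K-1)d\log(1/\varepsilon)$ accurate rounds fail to stop.

Each round adds fewer than $K$ blocks. So, as long as all earlier rounds were accurate, the current round satisfies
$$u\le b,\qquad|\mathcal B|\le b,\qquad|\mathcal E|\le N^2b^2,\qquad\eta\ge\varepsilon^2/b.\tag{5}$$

**Step 2 (Correctness).** If an accurate round stops, then every $G\in\mathcal V$ satisfies $\rho(F,G)\le K\cdot\kappa/K=\kappa$. With exact probabilities every round is accurate, which proves (ii).

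**Step 3 (Sampling).** Condition on the history before round $u$. By Hoeffding's inequality and a union bound, all frequencies in the round are within $\eta/2$ of their means, except with probability $\delta/(2u^2)$. These probabilities sum to less than $\delta$.

Under (5), the means are within $\eta/2$ of the probabilities of $F$. By induction, all rounds are accurate with probability at least $1-\delta$. Since $K\le N\le b$, the number of customers is then at most
$$b\cdot b^4\cdot\big\lceil2b^2\varepsilon^{-4}\log(4b^7/\delta)\big\rceil\le C\,\Gamma(F)\log(2/\delta).\qquad∎$$

## E.C.2 Proofs for Section 5

**Proof of Theorem 3.** Discard branches of probability zero. For a node $v$, let $\mathcal H_v$ be the $L^2$ space of functions of all draws made in a run of $v$.

**Step 1 (A graded basis).** We build an orthonormal basis of $\mathcal H_v$ and give each element an integer degree, with the constant $1$ as the only element of degree zero. For a terminal node the basis is $\{1\}$.

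Suppose that $v$ draws branch $a$ with probability $\pi_a$, and that this branch calls $v_{a,1},v_{a,2},\dots$. As the $\psi_l$ range over the bases of the called nodes, the functions
$$\pi_a^{-1/2}\,\mathbf 1\{\text{branch }a\text{ is drawn}\}\prod_l\psi_l\tag{6}$$
form an orthonormal basis of $\mathcal H_v$. Those with all $\psi_l=1$ span the functions of the branch alone. Replace them by the constant $1$ and an orthonormal completion, whose elements receive degree $1$. Every other function in (6) receives degree $1+\sum_l\deg\psi_l$.

**Step 2 (Counting).** Put $t=1/(es^2)$ and $P_v=\sum_{\psi\ne1}t^{\deg\psi}$. We claim that $P_v\le1/s$. This is trivial for terminal nodes, and by induction
$$P_v\le t\sum_a\prod_l(1+P_{v_{a,l}})\le ts(1+1/s)^s\le1/s .$$
For $k\ge1$, the number of basis elements of degree at most $k$ is therefore at most $1+t^{-k}/s\le(es^2)^k$. The bound $(es^2)^k$ also holds for $k=0$.

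**Step 3 (A weighted norm).** Fix $R$. Let $x_v$ indicate that the output of $v$ avoids $R$, and let $p_v=\mathbb Ex_v$. With $\lambda=1+1/(2D)$, define
$$\Psi_v=\sum_\psi\lambda^{\deg\psi}\langle x_v,\psi\rangle^2 .$$
Given branch $a$, we have $x_v=\prod_lx_{v_{a,l}}$ with independent factors. Hence $p_v=\sum_a\pi_a\prod_lp_{v_{a,l}}$.

Likewise, the squared coefficients of $x_v$ in the basis (6), weighted by $\lambda^{\sum_l\deg\psi_l}$, sum to $\sum_a\pi_a\prod_l\Psi_{v_{a,l}}$. Passing to the degrees of Step 1 multiplies every weight by $\lambda$, except that of the constant. Therefore
$$\Psi_v=p_v^2+\lambda\Big(\sum_a\pi_a\prod_l\Psi_{v_{a,l}}-p_v^2\Big).\tag{7}$$

**Step 4 (The main inequality).** We show by induction on $j\le D$ that every node of depth at most $j$ satisfies
$$\Psi_v\le p_v^{\,1-j/D}.\tag{8}$$
If $p_v=0$, then $\Psi_v=0$ and there is nothing to prove. A terminal node has $p_v\in\{0,1\}$ and $\Psi_v=p_v$.

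For the inductive step, let $\alpha=1-(j-1)/D\in(0,1]$ and $p=p_v>0$. The inductive hypothesis and the concavity of $u\mapsto u^\alpha$ give
$$\sum_a\pi_a\prod_l\Psi_{v_{a,l}}\le\sum_a\pi_a\Big(\prod_lp_{v_{a,l}}\Big)^\alpha\le p^\alpha .$$
Insert this into (7) and use $1-p^{2-\alpha}\le2\log(1/p)$:
$$\Psi_v\le p^\alpha\Big(1+\frac{1-p^{2-\alpha}}{2D}\Big)\le p^\alpha\exp\Big(\frac{\log(1/p)}D\Big)=p^{\alpha-1/D}.$$
This proves (8).

**Step 5 (Truncation).** By (8), the node that outputs $A$ has $\Psi_v\le1$. Let $k=\lfloor5D\log(1/\varepsilon)\rfloor$. Since $\log\lambda\ge\log(3/2)/D\ge2/(5D)$, the part of $x_v$ of degree above $k$ has squared norm at most $\lambda^{-(k+1)}\le\varepsilon^2$.

The span of the basis elements of degree at most $k$ does not depend on $R$, and Step 2 bounds its dimension. Conditional expectation given $A$ maps it to a space of functions of $A$, without increasing its dimension or its distance to $x_v$. ∎

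**Proof of Corollary 1.** Two facts are used throughout. First, an approximating space may be built on any probability space that carries $U$, since conditioning on $U$ increases neither dimension nor error. Second, indicators that differ with probability at most $a^2$ are within $L^2$-distance $a$.

**Part (iv).** For a mixture, let $Z$ be the customer's component. Use the span of the functions $\mathbf 1\{Z=l\}\psi$, with $\psi$ in the approximating space of $F_l$. The second claim follows from $\|\cdot\|_G\le\sqrt a\,\|\cdot\|_F$.

**Part (i).** We begin with a rounding device. Let $B(u)$ be a random subset of a set of size $H$, non-increasing in $u\in\mathbb R$. Partition $\mathbb R$ by the value of $\lfloor\mathbb E|B(u)|/\theta\rfloor$ into at most $H/\theta+1$ intervals. Let $[u]$ be a fixed representative of the interval containing $u$. Because $B(u)$ and $B([u])$ are nested,
$$\mathbb P\big(B(u)\ne B([u])\big)\le\big|\mathbb E|B(u)|-\mathbb E|B([u])|\big|\le\theta .\tag{9}$$
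The same probability bound holds for a random $u$ independent of $B$.

Take as ground set the $H\le(N+1)m$ pairs $(j,n)$ with $\xi_{jn}$ finite. The values $V_{jn}=\zeta_n+\xi_{jn}$ are almost surely distinct. Let $A_{in}$ be the set of pairs whose value exceeds $V_{in}$. Summing over the nests $n$ in which $\xi_{in}$ is finite,
$$x_{i,R}=\sum_n\mathbf 1\big\{A_{in}\cap\big((R\cup\{0,i\})\times[m]\big)=\emptyset\big\}.$$
It suffices to approximate each term within $\varepsilon/m$.

Fix $(i,n)$. Let $B_l(u)=\{(j,l)\ne(i,n):\xi_{jl}>u\}$ and $B'(v)=\bigcup_{l\ne n}B_l(v-\zeta_l)$. Then $A_{in}=B_n(\xi_{in})\cup B'(V_{in})$. Apply (9) to $B_n$ at $\xi_{in}$, to $B'$ at $V_{in}$, and then to each $B_l$ with $l\ne n$ at $[V_{in}]-\zeta_l$. The rounded set differs from $A_{in}$ with probability at most $(m+1)\theta$. Choose $\theta$ so that this equals $(\varepsilon/2m)^2$.

The rounded set is the output of the following recursion.

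- The root draws the pair $([\xi_{in}],[V_{in}])$. It calls one coin for each other pair in nest $n$, and one node for each other nonempty nest.
- The node of nest $l$ draws its rounded threshold and calls one coin for each pair in that nest.
- A coin outputs its pair with the probability that the corresponding $\xi$ exceeds the threshold, and the empty set otherwise.

The depth is $3$ and the width is at most $\lceil H/\theta+1\rceil^2$. Theorem 3, at accuracy $\varepsilon/(2m)$, proves (i).

**Part (ii).** Let $\Theta_{jk}$ be the distribution function of $\xi_k-\xi_j$. Partition the taste vectors by the values $\lfloor\Theta_{jk}(\langle z,a_j-a_k\rangle)/\theta\rfloor$, over all $j<k$ in $\mathcal N_0$. The partition is generated by at most $N^2/\theta$ half-spaces of $\mathbb R^q$, so it has at most $(1+N^2/\theta)^q$ cells.

Replace $z$ by a representative of its cell and keep the same $\xi$. Each pairwise comparison changes with probability at most $\theta$, so the ranking changes with probability at most $N^2\theta$. Take $\theta=\varepsilon^2/(4N^2)$. The new model mixes one independent-utility model per cell. Parts (i) and (iv), at accuracy $\varepsilon/2$, prove (ii).

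**Part (iii).** Fix $i$ and stop the chain when it first reaches $i$ or $0$. Let $A$ be the set of states visited. Then $x_{i,R}$ indicates that $A$ avoids $(R\setminus\{i\})\cup\{0\}$. The path may be extremely long, so we first shorten it.

For distinct $j,k\in\mathcal N\setminus\{i\}$, let $h(j,k)$ be the probability that the stopped chain started at $j$ visits $k$. Link $j$ and $k$ if $h(j,k)h(k,j)\ge1-\theta$. Call the connected components *clusters*, and let $\{i\}$ and $\{0\}$ be clusters too. For a linked pair, $\mathbb P(j\in A,\ k\notin A)\le\theta$. Hence $A$ is a union of clusters, except with probability at most $N^2\theta$.

Let $Y_0$ be the initial state, and let $Y_1,Y_2,\dots$ be the states entered at successive changes of cluster, held constant after stopping. By the strong Markov property, $Y$ is a Markov chain.

Suppose that $j,k\in\mathcal N\setminus\{i\}$ lie in different clusters. After a transition from $j$ to $k$, another one occurs with probability at most $h(k,j)h(j,k)<1-\theta$. So at most $1/\theta$ such transitions occur in expectation. Including the final move, the expected number of cluster changes is at most $N^2/\theta$.

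Let $\ell=\lceil\log_2(N^2/\theta^2)\rceil$, and let $A'$ be the union of the clusters of $Y_0,\dots,Y_{2^\ell}$. With $\theta=\varepsilon^2/(8N^2)$, Markov's inequality gives
$$\mathbb P(A\ne A')\le N^2\theta+\theta\le\varepsilon^2/4 .$$

Finally, generate $A'$ by bisection. The root draws $(Y_0,Y_{2^\ell})$. Given the states at the ends of a dyadic time interval, a node draws the state at its midpoint and calls the two halves, which are conditionally independent. An interval of length one outputs the clusters of its endpoints. The width is at most $(N+1)^2$ and the depth is $\ell+1\le C\log(N/\varepsilon)$. Theorem 3, at accuracy $\varepsilon/2$, proves (iii). ∎

## E.C.3 Proofs for Section 6

**Proof of Theorem 4.** Theorem 2(ii) gives $n\le C\,\Gamma(F)$. Each customer contributes regret at most $1$, so we may assume that $T\ge n$.

By Hoeffding's inequality, an audit under $F$ fails with probability at most $1/8$. If $\rho(F,G)>\kappa$, then some tested probability has moved by more than $\eta$, so an audit under $G$ fails with probability at least $7/8$.

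**Step 1 (Audits).** At most $4L$ audits are run. They cost at most $4Ln\le8\sqrt{nT}$.

**Step 2 (False alarms).** At most $L$ sentinel cycles begin within the horizon. Passes exceed failures by one in a completed cycle, and do not exceed them in an unfinished one. An alarm therefore requires at least $3L/2$ failures among $4L$ audits.

By Hoeffding's inequality, the probability that this happens before time $\tau$ is at most $e^{-L/2}\le1/L$. This event contributes at most $T/L\le\sqrt{nT}$.

**Step 3 (Steady cycles).** These have no regret before $\tau$. If $\rho(F,G)\le\kappa$, each later customer in a steady cycle costs at most $2\kappa<\gamma$. This cost is zero when $G$ is $\gamma$-separated.

Suppose that $\rho(F,G)>\kappa$. By the gambler's ruin formula, a sentinel cycle that begins at or after $\tau$ returns to a steady cycle with probability at most $1/7$. Every steady cycle containing post-change customers, except the first, follows such a return. Their expected number is thus at most $7/6$, and they cost at most $7\Delta/6\le3\sqrt{nT}$.

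**Step 4 (Relearning).** Outside the event of Step 2, any run of Algorithm 1 sees only customers from $G$. By Theorem 2(i), with conditional probability at least $1-1/T$ it uses at most $C\,\Gamma(G)\log(2T)$ customers and, if it finishes within the horizon, returns $\hat F$ with $\rho(\hat F,G)\le\kappa$. Each later customer then costs at most $2\kappa<\gamma$, and nothing if $G$ is $\gamma$-separated. The complementary event contributes at most $1$.

Adding the four contributions proves both claims. ∎

**Proof of Proposition 2.** Let $\Delta$ be the epoch length. Put $\Gamma=\max_t\Gamma(F^t)$ and $\eta_0=\varepsilon^2/\max_tb(F^t)$, so that $\eta_0^{-2}\le\Gamma$. Call an epoch *calm* if every purchase probability stays within $\eta_0/2$ of its value at the start of the epoch.

Let $M_j$ be the part of the magnitude that falls inside epoch $j$. By the Pinsker and Cauchy–Schwarz inequalities, no purchase probability moves by more than $\sqrt{\Delta M_j/2}$ during that epoch. Hence at most $2\Delta M/\eta_0^2$ epochs are not calm. They cost at most $2\Delta^2M\Gamma\le8\Gamma T^{2/3}M^{1/3}$.

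In a calm epoch, apply Theorem 2(i) to the preferences of its first customer. Learning and its failure event cost at most $C\Gamma\log T$. On success, $\rho(\hat F,F^t)\le\kappa+K\eta_0/2\le3\kappa/2$ throughout the epoch, so each remaining customer costs at most $3\kappa$. There are at most $1+T^{2/3}M^{1/3}$ epochs, and the bound follows. ∎
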